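\documentclass[pra,twocolumn,floatfix,aps,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm,enumerate,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Axiomatic characterization of the quantum relative entropy and free energy\\ without data processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilming, Gallego and Eisert singled out the quantum relative entropy by continuity, data processing, additivity and super-additivity. We show that data processing can be replaced by two of its elementary consequences: unitary invariance, and non-negativity with value zero on equal states. In finite dimensions and for full-rank second argument, every real, additive and super-additive function with these two properties is a multiple of the relative entropy on full-rank first arguments. This needs no regularity assumption. Equality extends to all first arguments exactly when the function is lower semi-continuous in that argument. For a fixed reference state, it suffices to impose the axioms on nine copies of the system. We also find the general form of the solutions when neither non-negativity nor continuity is required. In thermodynamic terms, every continuous extensive quantity that is monotonic under energy-conserving unitaries with a correlated catalyst is a linear combination of energy and entropy, up to a function of the Hamiltonian.
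\end{abstract}

\maketitle

\section{Introduction}

The relative entropy of two density operators $\rho$ and $\sigma$ on a common Hilbert space is
\begin{equation}\label{eq:relent}
S(\rho\|\sigma)=\tr(\rho\log\rho-\rho\log\sigma),
\end{equation}
with the value $+\infty$ unless $\supp\rho\subseteq\supp\sigma$. It is the optimal error exponent of asymmetric hypothesis testing \cite{HiaiPetz,OgawaNagaoka}. When $\sigma$ is a Gibbs state it measures the excess free energy of $\rho$, and it then fixes the conversion rates of quantum thermodynamics \cite{Brandao2013}. One would therefore like to know which of its properties force the formula \eqref{eq:relent}.

Petz gave an answer based on an exact chain rule for conditional expectations \cite{Petz}. A second line of work starts from the data-processing inequality, that is, from monotonicity under all quantum channels. Matsumoto combined it with additivity and an asymptotic continuity condition \cite{Matsumoto}. Wilming, Gallego and Eisert replaced the asymptotic condition by ordinary continuity and super-additivity \cite{WGE}. Longo recently carried their theorem over to arbitrary von Neumann algebras, assuming only lower semi-continuity in each argument \cite{Longo}. Gour showed that a stronger monotonicity, under catalytic Lorenz majorization, can take the place of additivity and super-additivity, given classical continuity and normalization conditions \cite{Gour}. All results in this second line assume data processing or more. Among the axioms of Ref.\ \cite{WGE}, it is the only one that is hard to verify for the relative entropy itself \cite{Lindblad}.

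Here we remove it. Unless stated otherwise, Hilbert spaces are finite-dimensional, $\sigma$ has full rank, and $f(\rho,\sigma)$ is a real-valued function of such pairs. We consider four properties.
\begin{enumerate}
\item\label{p:inv} \emph{Unitary invariance}: For every unitary $U$ from one Hilbert space onto another,
\begin{equation}
f(U\rho U^\dagger,U\sigma U^\dagger)=f(\rho,\sigma).
\end{equation}
\item\label{p:pos} \emph{Non-negativity}: $f(\rho,\sigma)\geq f(\sigma,\sigma)=0$.
\item\label{p:add} \emph{Additivity}:
\begin{equation}
f(\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2)=f(\rho_1,\sigma_1)+f(\rho_2,\sigma_2).
\end{equation}
\item\label{p:sup} \emph{Super-additivity}: If $\omega$ has marginals $\omega_1,\omega_2$, then
\begin{equation}
f(\omega,\sigma_1\otimes\sigma_2)\geq f(\omega_1,\sigma_1)+f(\omega_2,\sigma_2).
\end{equation}
\end{enumerate}
We prove that they determine $f$ up to a constant factor on all full-rank $\rho$, without any continuity, boundedness or measurability assumption. Lower semi-continuity in $\rho$ is exactly what is needed to include the remaining states. None of the four properties can be omitted (Appendix \ref{app:examples}). We then find the general solution of Properties \ref{p:inv}, \ref{p:add} and \ref{p:sup} alone, including its discontinuous part. Finally, we extend the lower semi-continuous version to separable Hilbert spaces, for functions that are finite and not identically zero on the pairs considered above.

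For functions of a single state, results of this type are known. Acz\'el, Forte and Ng \cite{AFN} and, in the quantum case, Ochs \cite{Ochs} characterized entropies by invariance, additivity and sub-additivity. Boes, Ng and Wilming obtained the von Neumann entropy from continuity and a local monotonicity under unitaries \cite{BNW}; their version for the relative entropy is formulated with channels. The single-state arguments have the whole unitary group at their disposal, whereas a generic $\sigma$ is left fixed only by diagonal phases. The main step of our proof recovers the whole group from permutations of a few copies. It uses neither Stein's lemma nor any other limit of many copies.

In Ref.\ \cite{WGE} the uniqueness of the relative entropy was turned into the uniqueness of the free energy. Data processing there corresponds to monotonicity under all Gibbs-preserving maps at a given temperature. We instead require monotonicity only under energy-conserving unitaries on the system and a catalyst, with no heat bath. Every continuous extensive monotone is then a linear combination of energy and entropy, up to a function of the Hamiltonian.

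\section{Axiomatic derivation of the relative entropy}

Our main result is the following.

\begin{theorem}[Uniqueness theorem]\label{thm:main}
Let $f$ be a real function on pairs of finite-dimensional states, the second of full rank, with Properties \ref{p:inv}--\ref{p:sup}. Then there is a constant $C\geq0$ such that
\begin{equation}
f(\rho,\sigma)\geq C\,S(\rho\|\sigma)
\end{equation}
for all pairs, with equality whenever $\rho$ has full rank. Equality holds for all pairs if and only if $\rho\mapsto f(\rho,\sigma)$ is lower semi-continuous for every $\sigma$.
\end{theorem}

This contains the theorem of Ref.\ \cite{WGE}, apart from the trivial solution $f=0$, which we allow. Indeed, data processing for $U$ and $U^\dagger$ gives Property \ref{p:inv}. Additivity gives $f(1,1)=0$ on the one-dimensional system, and data processing for the trace and for the preparation of $\sigma$ then gives Property \ref{p:pos}.

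The proof needs the axioms only on a few copies of one system, and only for special unitaries. An \emph{exchange unitary} on $\mc K^{\otimes n}$ is a unitary in the complex linear span of the operators that permute the $n$ factors. For every operator $A$ on $\mc K$, it commutes with $A^{\otimes n}$ and with the sum of the $n$ single-factor copies of $A$.

\begin{definition}[Admissible function]
Let $\dim\mc K\geq2$. A real function $\varphi$ on the full-rank states of $\mc K,\mc K^{\otimes2},\dots,\mc K^{\otimes9}$ is \emph{admissible} if
\begin{enumerate}[(a)]
\item $\varphi(U\omega U^\dagger)=\varphi(\omega)$ for every exchange unitary $U$, and
\item $\varphi(\omega)\geq\varphi(\omega_1)+\varphi(\omega_2)$ for every splitting of the factors into two consecutive blocks, with equality if $\omega=\omega_1\otimes\omega_2$.
\end{enumerate}
It is \emph{fully admissible} if it is defined, and satisfies (a) and (b), on all states of these spaces.
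\end{definition}

As we assume no regularity, we have to allow for discontinuous solutions of Cauchy's equation. A function $a$ on the Hermitian operators of unit trace is \emph{$\QQ$-affine} if $a(\rho)-a(\rho')=\alpha(\rho-\rho')$, where $\alpha(Z+Z')=\alpha(Z)+\alpha(Z')$ on traceless Hermitian operators. We use two elementary facts.
\begin{enumerate}[(F1)]
\item A sum $\sum_{j=1}^r a(\rho_j)$ depends only on $r$ and $\sum_j\rho_j$.
\item If $a$ is bounded below on a non-empty open set, then $a(\rho)=\tr(\rho Y)$ for a Hermitian $Y$.
\end{enumerate}
For (F2), note that $\alpha$ is odd, hence bounded near $0$, and $\QQ$-homogeneous, hence continuous and linear. In particular, a $\QQ$-affine function is determined by its values on a non-empty open set. Besides standard facts on convex functions \cite{Rockafellar} and matrix algebras, the proof relies on one external result (see Ref.\ \cite{Pales} for an elementary proof in one variable).

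\begin{theorem}[Ng \cite{Ng}]\label{thm:ng}
Let $\Omega\subseteq\RR^N$ be non-empty, open and convex. Suppose $\varphi:\Omega\to\RR$ is Wright convex, that is,
\begin{equation}\label{eq:wright}
\varphi(x_t)+\varphi(x_{1-t})\leq\varphi(x_0)+\varphi(x_1)
\end{equation}
for all $x_0,x_1\in\Omega$ and $t\in[0,1]$, where $x_t=(1-t)x_0+tx_1$. Then $\varphi$ is the sum of a convex function on $\Omega$ and an additive function $\RR^N\to\RR$.
\end{theorem}

\begin{lemma}[Wright convexity]\label{lem:wright}
Let $\mc L=\mc K^{\otimes m}$ with $m\leq3$. An admissible $\varphi$ satisfies \eqref{eq:wright} on the full-rank states of $\mc L$. A fully admissible $\varphi$ satisfies it on all states of $\mc L$.
\end{lemma}

\begin{proof}
Let $F$ be the swap on $\mc L\otimes\mc L$, and let $P_\pm$ project onto the symmetric and antisymmetric subspaces of $\mc K\otimes\mc K$. Then $U=\id\otimes P_++F\otimes P_-$ is an exchange unitary on $2m+2\leq8$ copies of $\mc K$. Let $\tau$ be a full-rank state on $\mc K$. As $\tau^{\otimes2}$ commutes with $P_\pm$, conjugation by $U$ maps $\rho_0\otimes\rho_1\otimes\tau^{\otimes2}$ to
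\begin{equation}
\rho_0\otimes\rho_1\otimes P_+\tau^{\otimes2}+\rho_1\otimes\rho_0\otimes P_-\tau^{\otimes2}.
\end{equation}
The three marginals are $\rho_t$, $\rho_{1-t}$ and $\tau^{\otimes2}$, with $t=(1-\tr\tau^2)/2$. Conditions (a) and (b) give \eqref{eq:wright} for this $t$. Varying $\tau$, we obtain every $t\in(0,1/4]$.

This step preserves the sum of the two states and multiplies their difference by $1-2t\in[1/2,1)$. Iterating it gives every $t\in(0,1/2)$, and symmetry gives $t\in(1/2,1)$. For $t=1/2$, apply the case $t=1/3$ to the pairs $(\rho_0,\rho_{3/4})$ and $(\rho_{1/4},\rho_1)$ and add the two inequalities.
\end{proof}

The next lemma is the core of the paper. We write $S(\rho)=-\tr(\rho\log\rho)$. The last step of the proof is a form of the complete-passivity argument of Refs.\ \cite{PW,Lenard}; passivity under symmetric unitaries has been studied in Ref.\ \cite{MKS}.

\begin{lemma}[Rigidity]\label{lem:rigid}
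If $\varphi$ is admissible, there are $C\geq0$ and a $\QQ$-affine function $a$ such that
\begin{equation}
\varphi(\rho)=-C\,S(\rho)+a(\rho)
\end{equation}
for all full-rank states $\rho$ on $\mc K$.
\end{lemma}

\begin{proof}
All states in this proof have full rank. Put $\mc L=\mc K^{\otimes3}$. By Lemma \ref{lem:wright} and Theorem \ref{thm:ng}, we have $\varphi=k+a_3$ on the states of $\mc L$, with $k$ convex and $a_3$ $\QQ$-affine. The domain is open, so $k$ is continuous. At every $\tau$ it has a subgradient, that is, a Hermitian $X$ with $k(\rho)\geq k(\tau)+\tr X(\rho-\tau)$ for all $\rho$.

\emph{Step 1: The subgradients define a derivation.} Let $r\in\{2,3\}$, let $\tau_1,\dots,\tau_r$ be states on $\mc L$ with subgradients $X_1,\dots,X_r$, and put $T=\tau_1\otimes\dots\otimes\tau_r$. Let $A$ be a Hermitian linear combination of permutations of the $r$ copies of $\mc L$. For real $\epsilon$, the operator $U=e^{i\epsilon A}$ is an exchange unitary on $3r\leq9$ copies of $\mc K$. The marginals $\tau_j'$ of $UTU^\dagger$ therefore satisfy $\sum_j\varphi(\tau_j')\leq\sum_j\varphi(\tau_j)$. They also satisfy $\sum_j\tau_j'=\sum_j\tau_j$, because $U$ conserves the sum over the $r$ copies of any observable on $\mc L$. By (F1) the contributions of $a_3$ cancel, and so
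\begin{equation}
\sum_j\tr X_j(\tau_j'-\tau_j)\leq\sum_j\big(k(\tau_j')-k(\tau_j)\big)\leq0 .
\end{equation}
The left side is smooth in $\epsilon$ and vanishes at $\epsilon=0$, so its derivative there is zero. This means $\tr(A[T,\hat X])=0$, where $\hat X$ is the sum of the $X_j$, each acting on its own factor. By linearity the same holds when $A$ is any permutation. Cyclic permutations give, with $\delta_j=[\tau_j,X_j]$,
\begin{align}
\tr(\delta_1\tau_2)+\tr(\tau_1\delta_2)&=0,\label{eq:two}\\
\tr(\delta_1\tau_2\tau_3)+\tr(\tau_1\delta_2\tau_3)+\tr(\tau_1\tau_2\delta_3)&=0.\label{eq:three}
\end{align}

Suppose $\sum_iz_i\tau_i=0$ is a finite complex linear relation between states, with repetitions and any choice of subgradients allowed. By \eqref{eq:two}, $\tr(\sum_iz_i\delta_i\,\tau)=0$ for every state $\tau$. The states span $\mc B(\mc L)$, so $\sum_iz_i\delta_i=0$. Hence there is a linear map $\delta$ on $\mc B(\mc L)$ with $\delta(\tau)=[\tau,X]$ for every state $\tau$ and every subgradient $X$ at $\tau$. By multilinearity, \eqref{eq:two} and \eqref{eq:three} hold for arbitrary operators. Consequently,
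\begin{align}
&\tr\big[(\delta(A_1)A_2+A_1\delta(A_2))A_3\big]\nonumber\\
&\qquad=-\tr[A_1A_2\delta(A_3)]=\tr[\delta(A_1A_2)A_3],
\end{align}
which says that $\delta$ is a derivation. Derivations of a full matrix algebra are inner, so $\delta=[\,\cdot\,,G]$ for some $G$. Since $\delta(\tau)$ is anti-Hermitian for states, also $\delta=[\,\cdot\,,G^\dagger]$, and we may take $G$ Hermitian. Subtract $\tr(\rho G)$ from $k$ and add it to $a_3$. After this change, every subgradient of $k$ at $\tau$ commutes with $\tau$.

\emph{Step 2: The function $k$ is invariant under all unitaries on $\mc L$.} Let $\tau_s=e^{isA}\tau e^{-isA}$ for an arbitrary Hermitian $A$, and let $X_s$ be a traceless subgradient at $\tau_s$. The $X_s$ are uniformly bounded, because the unitary orbit of $\tau$ is a compact subset of the open domain. Also $\tr(X_s[A,\tau_s])=0$ by Step 1. Thus
\begin{equation}
k(\tau_{s'})-k(\tau_s)\geq\tr X_s(\tau_{s'}-\tau_s)\geq-c\,(s'-s)^2,
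\end{equation}
with $c$ independent of $s$ and $s'$. Exchanging $s$ and $s'$ shows that $s\mapsto k(\tau_s)$ has derivative zero.

\emph{Step 3: Reduction to one copy.} Let $u$ be the maximally mixed state on $\mc K$, and define
\begin{align}
k_1(\rho)&=k(\rho\otimes u\otimes u),\\
a_1(\rho)&=a_3(\rho\otimes u\otimes u)-2\varphi(u).
\end{align}
Then $\varphi=k_1+a_1$ on $\mc K$, and $k_1$ is convex and unitarily invariant. In terms of the $\QQ$-affine function $h(\omega)=a_3(\omega)-\sum_{j=1}^3a_1(\omega_j)$, condition (b) gives
\begin{equation}\label{eq:h}
k(\omega)+h(\omega)\geq\sum_{j=1}^3k_1(\omega_j),
\end{equation}
with equality on product states. So $h$ is locally bounded below, and is affine by (F2). The equality case shows that on product states $h$ is invariant under local unitaries. Averaging over them, $h$ equals $h(u^{\otimes3})$ on all product states. These affinely span the Hermitian operators of unit trace, so $h$ is constant. Step 2 and \eqref{eq:h} now give
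\begin{equation}\label{eq:local}
\sum_{j=1}^3k_1(\tau_j')\leq\sum_{j=1}^3k_1(\tau_j)
\end{equation}
for the marginals $\tau_j'$ of $U(\tau_1\otimes\tau_2\otimes\tau_3)U^\dagger$, where $U$ is now \emph{any} unitary on $\mc K^{\otimes3}$.

\emph{Step 4: Identification of the entropy.} Let $\kappa(p)=k_1(\diag p)$ for strictly positive probability vectors $p$. Let $\Gamma\subseteq\RR^2$ consist of all points
\begin{equation}
(s,y)=(\log p_i-\log p_j,\ x_i-x_j),
\end{equation}
where $x$ is a subgradient of $\kappa$ at $p$ and $i,j$ are arbitrary indices. Then $\Gamma=-\Gamma$, $(0,0)\in\Gamma$, and every real $s$ occurs.

Take three points $(s_n,y_n)$ of $\Gamma$, arising from $p^{n},x^{n},i_n,j_n$. Apply \eqref{eq:local} to the three diagonal states and to the unitary that transposes $\ket{i_1i_2i_3}$ and $\ket{j_1j_2j_3}$. It changes $p^n$ by $-\Delta(e_{i_n}-e_{j_n})$, where $e_i$ are the standard unit vectors and $\Delta=\prod_np^n_{i_n}-\prod_np^n_{j_n}$. The subgradient inequality gives $\Delta\sum_ny_n\geq0$. Since $\Delta$ has the sign of $\sum_ns_n$,
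\begin{equation}\label{eq:gamma}
s_1+s_2+s_3>0\ \Longrightarrow\ y_1+y_2+y_3\geq0 .
\end{equation}
In particular, $s<s'$ implies $y\leq y'$ for any two points $(s,y),(s',y')$ of $\Gamma$.

Choose a function $\eta:\RR\to\RR$ whose graph lies in $\Gamma$. It is non-decreasing, and so it is continuous at some point $s_0$. For $\epsilon>0$ and all $s$, \eqref{eq:gamma} yields
\begin{align}
\eta(s+\epsilon)-\eta(s-\epsilon)&\leq\eta(3\epsilon)\nonumber\\
&\leq\eta(s_0+4\epsilon)-\eta(s_0).
\end{align}
Hence $\eta$ is continuous everywhere, and $\Gamma$ is exactly its graph. Again by \eqref{eq:gamma},
\begin{equation}
\eta(s+s'-\epsilon)\leq\eta(s)+\eta(s')\leq\eta(s+s'+\epsilon).
\end{equation}
Thus $\eta$ is additive, and $\eta(s)=Cs$ with $C\geq0$. Every subgradient of $\kappa$ at $p$ is therefore $x_i=C\log p_i$, up to a constant vector. A convex function with a unique subgradient is differentiable, so $\kappa(p)=C\sum_ip_i\log p_i+\mathrm{const}$. By unitary invariance $k_1=-CS+\mathrm{const}$, which proves the lemma.
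\end{proof}

We obtain a version of Theorem \ref{thm:main} that refers to only one reference state.

\begin{theorem}[Nine copies suffice]\label{thm:nine}
Let $\varphi$ be fully admissible, and let $\sigma$ be a full-rank state on $\mc K$ such that $\varphi(\rho)\geq\varphi(\sigma)=0$ for all states $\rho$ on $\mc K$. Then there is $C\geq0$ with $\varphi(\rho)\geq C\,S(\rho\|\sigma)$ for all states $\rho$ on $\mc K$, with equality if $\rho$ has full rank.
\end{theorem}

\begin{proof}
In Lemma \ref{lem:rigid}, $a=\varphi+CS$ is non-negative on full-rank states, and hence affine by (F2). So $\varphi-CS(\,\cdot\,\|\sigma)$ is affine on these states. Both $\varphi$ and $S(\,\cdot\,\|\sigma)$ are differentiable at $\sigma$ and attain their minimum $0$ there. The affine difference thus has value and derivative zero at $\sigma$, and vanishes.

For arbitrary $\rho$, put $\rho_t=(1-t)\rho+t\sigma$. For $0<t<1$, Lemma \ref{lem:wright} gives
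\begin{equation}
\varphi(\rho)\geq C\,S(\rho_t\|\sigma)+C\,S(\rho_{1-t}\|\sigma).
\end{equation}
The right side tends to $CS(\rho\|\sigma)$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In dimension one both sides vanish. Otherwise, exchange unitaries commute with $\sigma^{\otimes n}$, so $\varphi(\omega)=f(\omega,\sigma^{\otimes n})$ satisfies the hypotheses of Theorem \ref{thm:nine}. This gives the bound and its equality case with a constant $C_\sigma$. From $f(\rho\otimes\sigma',\sigma\otimes\sigma')=f(\rho,\sigma)$ we get $C_{\sigma\otimes\sigma'}=C_\sigma$, and in the same way $C_{\sigma\otimes\sigma'}=C_{\sigma'}$. So the constant is universal.

If $f$ is lower semi-continuous in $\rho$, then $f(\rho,\sigma)\leq\liminf_{t\downarrow0}f(\rho_t,\sigma)=CS(\rho\|\sigma)$. The converse holds because $S(\,\cdot\,\|\sigma)$ is continuous.
\end{proof}

Lemma \ref{lem:rigid} can also be applied to the states with any given support. This leads to the general solution of the axioms, which involves two further ingredients. First, for $B:\RR\times\RR\to\RR$ additive in each variable, put
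\begin{equation}
E_B(\rho,\sigma)=\sum_iB\big(\langle i|\rho\ket i,\log\lambda_i\big),
\end{equation}
where $\sigma=\sum_i\lambda_i\proj i$. The value does not depend on the choice of eigenbasis. The continuous examples are the multiples of $\tr(\rho\log\sigma)$. The second ingredient describes jumps at singular states.

\begin{definition}[Boundary term]
A \emph{boundary term} assigns to each full-rank $\sigma$ and each non-zero projection $P$ a Hermitian operator $Y(P,\sigma)$, supported in the range of $P$, such that
\begin{enumerate}[(i)]
\item $Y(\id,\sigma)=0$, and $Y(UPU^\dagger,U\sigma U^\dagger)=UY(P,\sigma)U^\dagger$ for all unitaries $U$,
\item $Y(P\otimes P',\sigma\otimes\sigma')=Y(P,\sigma)\otimes P'+P\otimes Y(P',\sigma')$,
\item $Y(Q,\sigma)\geq QY(P,\sigma)Q$ whenever $Q\leq P$.
\end{enumerate}
\end{definition}

We write $\Pi_\rho$ for the support projection of $\rho$.

\begin{theorem}[General solution]\label{thm:class}
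A real function $f$ on pairs of finite-dimensional states, the second of full rank, has Properties \ref{p:inv}, \ref{p:add} and \ref{p:sup} if and only if
\begin{align}\label{eq:class}
f(\rho,\sigma)={}&-C\,S(\rho)+E_B(\rho,\sigma)+g(\sigma)\nonumber\\
&+\tr\big(\rho\,Y(\Pi_\rho,\sigma)\big).
\end{align}
Here $C\geq0$, $B$ is additive in each variable, $g$ is unitarily invariant with $g(\sigma\otimes\sigma')=g(\sigma)+g(\sigma')$, and $Y$ is a boundary term. These data are determined by $f$. The functions that also have Property \ref{p:pos} are exactly
\begin{equation}\label{eq:classpos}
f(\rho,\sigma)=C\,S(\rho\|\sigma)+\tr\big(\rho\,Y(\Pi_\rho,\sigma)\big).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:class}, and Appendix \ref{app:examples} gives non-zero boundary terms. For lower semi-continuous functions, the restrictions on dimension and rank can be lifted as well. We prove the following in Appendix \ref{app:sep}.

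\begin{theorem}[Separable Hilbert spaces]\label{thm:sep}
Let $f$ be a function with values in $[0,\infty]$ on all pairs of density operators on separable Hilbert spaces. Suppose that it has Properties \ref{p:inv}--\ref{p:sup} and is lower semi-continuous in its first argument for the trace norm. Suppose also that, on finite-dimensional pairs with full-rank second argument, it is finite and not identically zero. Then $f(\rho,\sigma)=C\,S(\rho\|\sigma)$ for all pairs, with $0<C<\infty$.
\end{theorem}

Longo's theorem \cite{Longo} covers all von Neumann algebras and requires only one finite non-zero value. In the narrower setting of Theorem \ref{thm:sep}, we dispense with two of its axioms, data processing and semi-continuity in the second argument.

\section{Uniqueness of the free energy}

As in Ref.\ \cite{WGE}, an \emph{object} is a pair $(\rho,H)$ of a state and a Hamiltonian on a finite-dimensional space. We abbreviate $H\otimes\id+\id\otimes R$ by $H+R$. A real function $M$ on objects is \emph{additive} if
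\begin{equation}
M(\rho\otimes\gamma,H+R)=M(\rho,H)+M(\gamma,R).
\end{equation}
For $\beta>0$, let $\omega_{\beta,H}=e^{-\beta H}/\tr e^{-\beta H}$. The excess free energy is
\begin{equation}
\Delta F_\beta(\rho,H)=\beta^{-1}S(\rho\|\omega_{\beta,H}).
\end{equation}

\subsection{Catalysts and energy conservation}

We keep the correlated catalyst of Ref.\ \cite{WGE}, but let the system and the catalyst evolve in isolation.

\begin{definition}[Conserving transition]
The transition $(\rho,H)\to(\rho',H')$ is \emph{conserving} if there are an object $(\gamma,R)$ and a unitary $U$ such that
\begin{equation}
U(H+R)U^\dagger=H'+R
\end{equation}
and $U(\rho\otimes\gamma)U^\dagger$ has marginals $\rho'$ and $\gamma$.
\end{definition}

No temperature appears in this definition. A conserving transition is a correlated-catalytic free transition in the sense of Ref.\ \cite{WGE} for every $\beta$ at once. It also leaves the mean energy of the system unchanged. Monotonicity under these transitions is thus a much weaker demand than the one made there.

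\begin{lemma}[Conserving monotones]\label{lem:equiv}
An additive $M$ is non-increasing under conserving transitions if and only if it is unitarily invariant and satisfies
\begin{equation}\label{eq:supM}
M(\omega,H_1+H_2)\geq M(\omega_1,H_1)+M(\omega_2,H_2)
\end{equation}
for all bipartite states $\omega$.
\end{lemma}

\begin{proof}
Let $M$ be non-increasing. With a one-dimensional catalyst, $(\rho,H)$ and $(U\rho U^\dagger,UHU^\dagger)$ can be converted into each other, which gives invariance. For \eqref{eq:supM} we use the swap argument of Ref.\ \cite{WGE}. Exchanging the second subsystem with the catalyst $(\omega_2,H_2)$ conserves energy and turns $\omega$ into $\omega_1\otimes\omega_2$.

Conversely, invariance, additivity and \eqref{eq:supM} give $M(\rho,H)+M(\gamma,R)\geq M(\rho',H')+M(\gamma,R)$ for every conserving transition.
\end{proof}

\subsection{Free energy as the unique monotone}

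\begin{result}[Uniqueness of monotones]\label{res:free}
Let $M$ be a real additive function on finite-dimensional objects that does not increase under conserving transitions.
\begin{enumerate}[(i)]
\item If $M$ is separately continuous in $\rho$ and in $H$, then
\begin{equation}\label{eq:M}
M(\rho,H)=\mu\tr(\rho H)-C\,S(\rho)+m(H).
\end{equation}
The constants $\mu\in\RR$ and $C\geq0$ are the same for all systems, and $m$ is additive and unitarily invariant. Conversely, every function of this form is an additive monotone.
\item Suppose instead that $M\geq0$ and that, for one fixed $\beta>0$, $M(\omega_{\beta,H},H)=0$ for all $H$. Then $M\geq C'\Delta F_\beta$ for some $C'\geq0$, with equality for full-rank $\rho$. Equality holds for all $\rho$ if $M$ is lower semi-continuous in $\rho$.
\end{enumerate}
\end{result}

\begin{proof}
(i) By Lemma \ref{lem:equiv}, $f(\rho,\sigma)=M(\rho,-\log\sigma)$ has Properties \ref{p:inv}, \ref{p:add} and \ref{p:sup}. A constant shift of $H$ amounts to adjoining a one-dimensional object, so $M(\rho,H)-f(\rho,\omega_{1,H})$ depends only on $H$. Theorem \ref{thm:class} then shows that, for full-rank $\rho$,
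\begin{equation}
M(\rho,H)=-CS(\rho)+E_B(\rho,\omega_{1,H})+\tilde m(H).
\end{equation}
For a qubit with $H=\diag(0,s)$ and $\rho=\diag(\frac12-x,\frac12+x)$, where $|x|<\frac12$, this gives
\begin{equation}
M(\rho,H)-M(\id/2,H)=C\big(\log2-S(\rho)\big)-B(x,s).
\end{equation}
So $B$ is separately continuous for $|x|<\frac12$, and hence $B(x,s)=-\mu xs$. This proves \eqref{eq:M} for full-rank $\rho$, and by continuity for all $\rho$. The function $m$ inherits additivity and invariance from the other terms. The converse follows from Lemma \ref{lem:equiv} and the sub-additivity of $S$.

(ii) One-dimensional objects are Gibbs objects, so $M$ is unchanged by constant shifts of $H$. Now apply Theorem \ref{thm:main} to $f(\rho,\sigma)=M(\rho,-\beta^{-1}\log\sigma)$.
\end{proof}

For $\mu\neq0$, the state-dependent part of \eqref{eq:M} is $\mu$ times the free energy at temperature $C/\mu$, which may be zero or negative. The temperature thus arises as a parameter of the solution.

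The extra hypotheses in (ii) hold automatically if $M$ also does not increase when a system is discarded or a Gibbs state at inverse temperature $\beta$ is prepared. To see this, compare with the trivial object, on which $M$ vanishes by additivity. Thermal operations include both steps. Hence the uniqueness result of Ref.\ \cite{WGE} for correlated catalysts remains true with thermal operations in place of Gibbs-preserving maps, including for states with coherence between energy levels.

The open question of Ref.\ \cite{WGE} on the power of correlated catalysts has since led to convertibility theorems in terms of the free energy \cite{Mueller,ShiraishiSagawa,Shiraishi,ShiraishiTakagi}. These offer another route to statements like (ii) for continuous monotones, by means of a bath or Gibbs-preserving maps and catalysts of unbounded size. Precursors of (i) are the corresponding result without Hamiltonians \cite{BEGMW} and the asymptotic classification of states by energy and entropy \cite{SOF}.

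\section{Discussion and Outlook}

For lower semi-continuous functions, Theorem \ref{thm:main} turns the data-processing inequality from an axiom into a consequence. What singles out the relative entropy is its behaviour under composing systems and discarding correlations, together with the freedom to exchange identical copies coherently. Theorem \ref{thm:class} shows what the remaining assumptions do. Non-negativity ties the energy-like term $E_B$ and the offset $g$ to the entropy, and semi-continuity removes the boundary term.

Theorem \ref{thm:nine} also sharpens the observation of Ref.\ \cite{WGE} that no thermodynamic limit has to be assumed. Their proof still passes through arbitrarily many copies, by way of Matsumoto's theorem. Here nine copies are enough, whatever the dimension and the reference state.

Three questions remain open. First, we do not know the least number of copies for which Theorem \ref{thm:nine} holds; two are not enough (Appendix \ref{app:examples}). Second, Theorem \ref{thm:class} describes the boundary terms by three operator conditions, and we have no explicit list of them. Third, Theorem \ref{thm:sep} concerns type I factors. It cannot extend to all von Neumann algebras, since the relative entropy of the restrictions to the centre satisfies the same axioms. Whether it holds for factors of types II and III is an interesting problem.

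\appendix

\section{Proof of Theorem \ref{thm:class}}\label{app:class}

We first check that \eqref{eq:class} has Properties \ref{p:inv}, \ref{p:add} and \ref{p:sup}. This is clear for $-CS$ and for $g$. The term $E_B$ is invariant, and in a product eigenbasis one finds
\begin{equation}\label{eq:EB}
E_B(\omega,\sigma\otimes\sigma')=E_B(\omega_1,\sigma)+E_B(\omega_2,\sigma')
\end{equation}
for every bipartite $\omega$. The last term of \eqref{eq:class} is invariant by (i) and additive by (ii). It is super-additive by (iii) and (ii), because $\Pi_\omega\leq\Pi_{\omega_1}\otimes\Pi_{\omega_2}$.

Now let $f$ have these three properties.

\emph{States with a fixed support.} Fix $\sigma$ on $\mc H$, and a projection $P$ whose range $\mc K$ has dimension at least two. Put $\varphi(\omega)=f(\omega,\sigma^{\otimes n})$ for states $\omega$ with support exactly $\mc K^{\otimes n}$. This function satisfies (b).

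To check (a), write an exchange unitary on $\mc K^{\otimes n}$ as $e^{iA}$, with $A$ Hermitian and in the span of the permutations. This is possible because the span is a unital $*$-algebra. Form the same linear combination of permutations on $\mc H^{\otimes n}$, and let $\tilde A$ be its Hermitian part. Then $\tilde A$ commutes with $\sigma^{\otimes n}$, leaves $\mc K^{\otimes n}$ invariant and restricts to $A$. Property \ref{p:inv} for $e^{i\tilde A}$ gives (a).

By Lemma \ref{lem:rigid},
\begin{equation}\label{eq:face}
f(\rho,\sigma)=-C_{P,\sigma}S(\rho)+a_{P,\sigma}(\rho)\quad\text{if }\Pi_\rho=P,
\end{equation}
where $a_{P,\sigma}$ is $\QQ$-affine on the Hermitian unit-trace operators on $\mc K$. As $S$ is strictly concave, both $C_{P,\sigma}$ and $a_{P,\sigma}$ are unique.

Let $P'$ also have rank at least two, and fix $\rho'$ with $\Pi_{\rho'}=P'$. The identity $f(\rho,\sigma)=f(\rho\otimes\rho',\sigma\otimes\sigma')-f(\rho',\sigma')$ and uniqueness give $C_{P,\sigma}=C_{P\otimes P',\sigma\otimes\sigma'}$. In the same way the latter equals $C_{P',\sigma'}$. So there is a single constant $C$. For $P$ of rank one, \eqref{eq:face} holds with this constant and $a_{P,\sigma}=f(P,\sigma)$. By uniqueness, the family $a_{P,\sigma}$ is covariant under unitaries.

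\emph{Tensor products.} We claim that
\begin{equation}\label{eq:prod}
a_{P\otimes P',\sigma\otimes\sigma'}(\omega)=a_{P,\sigma}(\omega_1)+a_{P',\sigma'}(\omega_2)
\end{equation}
on the whole domain of the left side. The difference of the two sides is $\QQ$-affine. On states with support $P\otimes P'$, Property \ref{p:sup} bounds it below by $C[S(\omega)-S(\omega_1)-S(\omega_2)]$. So it is affine by (F2). By Property \ref{p:add} it vanishes on the product states with that support, and these affinely span the domain.

\emph{The boundary term.} Let $0\neq Q\leq P$ with $Q\neq P$, and take states with $\Pi_{\rho_0}=Q$ and $\Pi_{\rho_1}=P$. The function $\omega\mapsto f(\omega,\sigma^{\otimes n})$ is fully admissible on $\mc H$, so Lemma \ref{lem:wright} applies to $\rho_0$ and $\rho_1$. For $0<t<1$ the states $\rho_t$ have support $P$. Inserting \eqref{eq:face} and using (F1), we get
\begin{align}
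&a_{Q,\sigma}(\rho_0)-a_{P,\sigma}(\rho_0)\nonumber\\
&\quad\geq C\big[S(\rho_0)+S(\rho_1)-S(\rho_t)-S(\rho_{1-t})\big].
\end{align}
Letting $t\to0$ gives
\begin{equation}\label{eq:mono}
a_{Q,\sigma}(\rho_0)\geq a_{P,\sigma}(\rho_0).
\end{equation}
Take $P=\id$. By (F2), there is a unique Hermitian $Y(Q,\sigma)$ supported in the range of $Q$ with $a_{Q,\sigma}(\rho)-a_{\id,\sigma}(\rho)=\tr(\rho Y(Q,\sigma))$ on the domain of $a_{Q,\sigma}$. Put $Y(\id,\sigma)=0$. Conditions (i), (ii) and (iii) follow from covariance, \eqref{eq:prod} and \eqref{eq:mono}, respectively.

\emph{The energy-like term.} Let $\alpha_\sigma$ be the additive function on traceless Hermitian operators that belongs to $a_{\id,\sigma}$. It is invariant under conjugation with unitaries that commute with $\sigma$. By \eqref{eq:prod},
\begin{equation}
\alpha_{\sigma\otimes\sigma'}(Z)=\alpha_\sigma(\tr_2Z)+\alpha_{\sigma'}(\tr_1Z).
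\end{equation}
Fix an eigenbasis of $\sigma$. Averaging over the finitely many diagonal sign matrices involves only rational weights. It shows that $\alpha_\sigma(Z)$ depends only on the diagonal of $Z$.

Write $D_{ij}=\proj i-\proj j$. Suppose that vectors $\ket k,\ket l$ of an eigenbasis of another state $\sigma'$ have eigenvalues with $\lambda'_k/\lambda'_l=\lambda_i/\lambda_j$. The transposition of $\ket{i,l}$ and $\ket{j,k}$ then commutes with $\sigma\otimes\sigma'$. It reverses the sign of
\begin{equation}
Z=x\big(\proj{i,l}-\proj{j,k}\big),\qquad x\in\RR.
\end{equation}
Thus $\alpha_{\sigma\otimes\sigma'}(Z)=0$, which means $\alpha_\sigma(xD_{ij})=\alpha_{\sigma'}(xD_{kl})$. Therefore
\begin{equation}\label{eq:B}
B(x,\log\lambda_i-\log\lambda_j):=\alpha_\sigma(xD_{ij})
\end{equation}
is a well-defined function on $\RR\times\RR$. It is additive in the first variable. It is additive in the second because $D_{13}=D_{12}+D_{23}$, and a three-level state can have any two eigenvalue ratios. For traceless $Z$,
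\begin{equation}
\alpha_\sigma(Z)=\sum_i\alpha_\sigma(Z_{ii}D_{i1})=\sum_iB(Z_{ii},\log\lambda_i).
\end{equation}
So $g(\sigma):=a_{\id,\sigma}(\rho)-E_B(\rho,\sigma)$ does not depend on $\rho$. It is unitarily invariant, and it is additive by \eqref{eq:EB} and \eqref{eq:prod}. This proves \eqref{eq:class}. The data are unique because $C$ and the $a_{P,\sigma}$ are unique, and they determine $B$ through \eqref{eq:B}, and then $g$ and $Y$.

\emph{Non-negative solutions.} If $f$ also has Property \ref{p:pos}, Theorem \ref{thm:main} and the uniqueness of \eqref{eq:face} give $a_{\id,\sigma}(\rho)=-C\tr(\rho\log\sigma)$. This is \eqref{eq:classpos}. Conversely, (i) and (iii) imply $Y\geq0$ and $Y(\Pi_\sigma,\sigma)=0$, so \eqref{eq:classpos} has Property \ref{p:pos}. \qed

\section{Separable Hilbert spaces}\label{app:sep}

We prove Theorem \ref{thm:sep}. We use two standard facts about the relative entropy of density operators on a separable Hilbert space: it does not increase under channels, and it is jointly lower semi-continuous in trace norm \cite{Lindblad,OhyaPetz}. By Theorem \ref{thm:main}, $f=CS$ with $C>0$ on finite-dimensional pairs with full-rank second argument.

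Let $\sigma$ be a density operator on $\mc H$. Let $P$ project onto the span $\mc K$ of finitely many of its eigenvectors with non-zero eigenvalues. Put $q=\tr(P\sigma)$ and $\sigma_P=P\sigma/q$, a full-rank state on $\mc K$. On
\begin{equation}
\mc H\otimes\mc K=(\mc K\otimes\mc K)\oplus(\mc K^\perp\otimes\mc K),
\end{equation}
let $W$ act as the swap on the first summand and as the identity on the second. It commutes with $\sigma\otimes\sigma_P$.

The second marginal of $W(\rho\otimes\sigma_P)W^\dagger$ is
\begin{equation}
T_P(\rho)=P\rho P+\big(1-\tr(P\rho)\big)\sigma_P.
\end{equation}
For a state $\tau$ on $\mc K$, the first marginal of $W(\sigma\otimes\tau)W^\dagger$ is $q\tau+(\id-P)\sigma$. Properties \ref{p:inv}--\ref{p:sup} therefore give
\begin{align}
f(\rho,\sigma)&\geq C\,S(T_P(\rho)\|\sigma_P),\label{eq:low}\\
f\big(q\tau+(\id-P)\sigma,\sigma\big)&\leq C\,S(\tau\|\sigma_P).\label{eq:up}
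\end{align}

Suppose $\supp\rho\subseteq\supp\sigma$, and let $P$ increase along a sequence to $\Pi_\sigma$. Then $T_P(\rho)\to\rho$ and $\sigma_P\to\sigma$ in trace norm. Since $T_P$ is a channel with $T_P(\sigma)=\sigma_P$, the two quoted facts give $S(T_P(\rho)\|\sigma_P)\to S(\rho\|\sigma)$. Now \eqref{eq:low} yields $f(\rho,\sigma)\geq CS(\rho\|\sigma)$. In \eqref{eq:up} take $\tau=T_P(\rho)$. The first argument on the left tends to $\rho$, so lower semi-continuity yields the reverse inequality.

Otherwise, $\epsilon=\tr(\rho(\id-\Pi_\sigma))$ is positive. Take a qubit state $\tau=\diag(1-\nu,\nu)$ with $0<\nu<1$, and let $V$ be the bit flip. The unitary $\Pi_\sigma\otimes\id+(\id-\Pi_\sigma)\otimes V$ commutes with $\sigma\otimes\tau$. Applying it to $\rho\otimes\tau$ and keeping the second marginal gives
\begin{equation}
f(\rho,\sigma)\geq C\,S\big((1-\epsilon)\tau+\epsilon V\tau V\,\|\,\tau\big).
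\end{equation}
The right side diverges as $\nu\to0$, so $f(\rho,\sigma)=\infty=CS(\rho\|\sigma)$. \qed

\section{Independence of the axioms and further examples}\label{app:examples}

Each of the following functions is continuous in $\rho$, has three of Properties \ref{p:inv}--\ref{p:sup}, and is not a multiple of the relative entropy on full-rank pairs.
\begin{itemize}
\item Without Property \ref{p:inv}: the relative entropy of the diagonals of $\rho$ and $\sigma$, on the spaces $\mathbb C^d$ with their standard bases and the Kronecker product.
\item Without Property \ref{p:pos}: $S(\sigma)-S(\rho)$, which vanishes on equal states, or $\log d$, which is non-negative.
\item Without Property \ref{p:add}: $S(\rho\|\sigma)^2$.
\item Without Property \ref{p:sup}: $\log\tr(\rho^2\sigma^{-1})$.
\end{itemize}

Semi-continuity cannot be dropped for singular $\rho$. The operator $Y(P,\sigma)=-\log\tr(P\sigma)\,P$ is a boundary term. It produces the min-relative entropy $-\log\tr(\Pi_\rho\sigma)$, which even satisfies data processing \cite{Datta}. Boundary terms need not be multiples of $P$. For every real $s$,
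\begin{equation}
Y(P,\sigma)=\log(P\sigma^sP)-s\,P(\log\sigma)P
\end{equation}
is one, where the first logarithm is taken on the range of $P$. Conditions (i) and (ii) are immediate. Condition (iii) is the inequality $\log(QAQ)\geq Q(\log A)Q$ on the range of $Q$, applied to $A=P\sigma^sP$; it follows from the operator concavity of the logarithm.

Finally, Theorem \ref{thm:nine} fails if nine copies are replaced by two. Let $\mc K$ be a qubit, and put $\varphi(\rho)=|r-r_\sigma|^2$, where $r$ and $r_\sigma$ are the Bloch vectors of $\rho$ and $\sigma$. On two qubits the exchange unitaries are, up to phases, the partial swaps $e^{i\theta F}$. Define $\varphi(\omega)$ as the maximum over $\theta$ of the sum of $\varphi$ on the two marginals of $e^{i\theta F}\omega e^{-i\theta F}$. Condition (a) and the inequality in (b) hold by construction.

For a product state with Bloch vectors $r_1,r_2$, the partial swap preserves $r_1+r_2$ and maps $r_1-r_2$ to
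\begin{equation}
\cos(2\theta)\,(r_1-r_2)\pm\sin(2\theta)\,r_1\times r_2 .
\end{equation}
This vector is no longer than $r_1-r_2$, because $r_1\times r_2=r_1\times(r_2-r_1)$ is orthogonal to $r_1-r_2$ and has at most the same length. The sum of $\varphi$ on the marginals equals $\frac12|r_1+r_2-2r_\sigma|^2+\frac12|r_1-r_2|^2$, so it is maximal at $\theta=0$. Hence (b) holds with equality on products, although $\varphi$ is not a multiple of $S(\,\cdot\,\|\sigma)$.

\end{document}
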